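# Trust Region Steps as Cutting Planes: Quasi-Polynomial Evaluation Complexity for Hidden Convexity and Regular Penalty Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study how many evaluations are needed to find an approximate stationary point of a penalty function $p(x)=f(x)+\frac1\mu h(c(x))$, with $h$ any finite convex function, when only $p$ can be observed. Under derivative bounds and a constraint qualification, this reduces to minimizing Lipschitz functions that are convex up to a quadratic term proportional to their slope. The basic example is a convex function written in unknown, smooth, well-conditioned coordinates. For such functions on $R^n$, suitably normalized, we give a deterministic method that reaches accuracy $n^{-N}$, $N\ge2$, with $(Cn\sqrt N\ln n)^{\log_2N+C}$ function values in exact arithmetic. It solves each trust region problem by using the steps of much smaller trust region problems as cutting planes. We also prove a lower bound for randomized methods with access to all derivatives, using an exact penalty function. As $N\to\infty$, the complexity is $n^{\Theta(\log N)}$ if $N\le n^{O(1)}$, and $n^{(1+o(1))\log_2N}$ if $N=n^{o(1)}$. Thus the polynomial evaluation bound of convex programming does not survive an unknown change of variables, but a quasi-polynomial bound does.

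## I. Introduction.

A penalty method replaces a constrained problem by

$$\text{minimize } p(x)=f(x)+\frac1\mu h(c(x)) \tag{1.1}$$

where $f\colon R^n\to R$ and $c\colon R^n\to R^t$ are twice continuously differentiable, $h\colon R^t\to R$ is convex, and $0<\mu\le1$. The choice $h=\frac12\|\cdot\|^2$ gives the $L_2$ penalty function, a norm gives an exact penalty function, and the distance to a convex cone handles inequalities. We write $A(x)=\nabla c(x)\in R^{n\times t}$.

Coleman and Hempel [1987] considered the $L_2$ case, in which rounding destroys information when the Hessian of $p$ is assembled. Using the extended system of Gould [1986], they adapted the trust region step of Moré and Sorensen [1983] so that the parts of the Hessian are kept separate. They left for later work a global method that need not reduce $\mu$ slowly, and the treatment of a rank deficient $A$.

Behind these concerns is a question that does not involve rounding. Once $f$ and $c$ have been merged into $p$, how costly is a small $\mu$? If $p$ is convex, cutting plane methods pay only $O(n\log(1/\mu))$ evaluations of $p$ and a subgradient. We ask what the price becomes when the constraints are curved.

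Throughout, $n\ge2$, norms are Euclidean, $B(x,r)$ is a closed ball, and $\partial p$ is the Clarke subdifferential. The letter $C$ denotes absolute constants. Arithmetic is exact, and cost is measured in evaluations.

Suppose that $f=0$, $\|\nabla^2c\|\le\beta$, and $\|Ay\|\ge\|y\|/\beta$ for all $y$. The convexity of $h$ and Taylor's theorem give, with $L=\beta^2/2$,

$$p(w)\ \ge\ p(x)+g^T(w-x)-L\|g\|\,\|w-x\|^2\qquad\text{for all } g\in\partial p(x). \tag{1.2}$$

Neither $\mu$ nor $h$ appears in $L$. In particular, (1.2) holds for a convex function composed with a well-conditioned smooth change of variables, a situation known as hidden convexity.

**Definition(1.3):** For $L\ge1$, the class $\mathcal F(n,L)$ consists of the locally Lipschitz functions $p\colon R^n\to R$ such that

(i) $\{x: p(x)\le p(0)\}\subset B(0,1)$;

(ii) for all $x,w\in B(0,2)$ and $g\in\partial p(x)$, we have $\|g\|\le1$ and (1.2) holds.

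**Theorem(1.4):** Let $0<\epsilon\le\frac12$ and $N=\max\{2,\ln(L/\epsilon)/\ln n\}$. For every $p\in\mathcal F(n,L)$, the deterministic Algorithm(3.4) returns a point with $p(x)\le\min p+\epsilon$. It uses only values of $p$, and at most

$$U(n,L,\epsilon)=L^2\,\big(Cn\sqrt N\ln n\big)^{\log_2N+C} \tag{1.5}$$

of them.

When $f$ is nonconvex we seek a stationary point. Call $x$ *$\tau$-stationary* if it lies within distance $\tau$ of a point at which $p$ has a subgradient of norm at most $\tau$.

**Theorem(1.6):** Let $p$ be as in (1.1), let $\beta\ge1$, and let $x_0$ satisfy $p(x_0)-\inf p\le\beta$. At every $x$ within distance $1/\beta$ of $\{p\le p(x_0)\}$, assume that the first and second derivatives of $f$ and $c$ have norm at most $\beta$, and that

$$\|y\|\le\beta\quad\text{and}\quad\|A(x)y\|\ge\|y\|/\beta\qquad\text{for all } y\in\partial h(c(x)). \tag{1.7}$$

Given $x_0$, $\beta$, $\mu$ and $0<\tau\le1$, a $\tau$-stationary point can be found deterministically from at most

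$$513\,\beta^6\tau^{-2}\;U\!\left(n,\,1,\,\frac{\mu\tau^2}{2560\,\beta^6}\right)$$

values of $p$.

The parameter $\mu$ has its final value from the start. The condition on $x_0$ holds uniformly in $\mu$ if $f$ is bounded below and $c(x_0)$ minimizes $h$, as at a feasible point. For the $L_2$ penalty function, the second part of (1.7) reads $\|Ac\|\ge\|c\|/\beta$, which permits a rank deficient $A$.

The growing exponent in (1.5) cannot be avoided. A *local oracle* answers a query $x$ with the germ of $p$ at $x$. The answer therefore includes the value, the whole subdifferential, and every derivative that exists.

**Theorem(1.8):** There are absolute constants $C,\tau_0>0$ with the following property. Let $S$ be an integer with $1\le S\le n-1$. Consider any algorithm, possibly randomized, that makes fewer than $\lfloor (n-1)/S\rfloor^S$ queries to a local oracle.

(i) If $\epsilon\le n^{-CS2^S}$, there is a $p\in\mathcal F(n,1)$ for which, with probability at least $\frac12$, the output has $p(x)>\min p+\epsilon$.

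(ii) If $\mu\le n^{-CS2^S}$, there is a $p$ satisfying the hypotheses of Theorem(1.6), with $x_0=0$ and $\beta=2$, for which with probability at least $\frac12$ the output is not $\tau_0$-stationary.

In both cases $p$ is a known weighted maximum norm composed with a smooth diffeomorphism.

To compare the bounds, let $L=1$ and $\epsilon=n^{-N}$, and take $S=\lfloor\log_2N-\log_2\log_2N-C\rfloor$. As $N\to\infty$, the evaluation complexity of $\mathcal F(n,1)$ is

$$n^{\Theta(\log N)}\ \text{ if } N\le n^{O(1)},\qquad\quad n^{(1+o(1))\log_2N}\ \text{ if } N=n^{o(1)}. \tag{1.9}$$

For example, $n$ correct bits cost $n^{\Theta(\log n)}$ evaluations, whereas for a convex function they cost polynomially many. At the precision of (1.9), neither derivatives nor randomization help.

The closest bounds known to us are polynomial in $1/\mu$ or $1/\epsilon$. For the $L_2$ penalty method, under the condition $\|Ac\|\ge\|c\|/\beta$, Goyens and Grapiglia [2026] obtain $\tilde O(\mu^{-1}\tau^{-2})$ first-order or $\tilde O(\mu^{-1/2}\tau^{-3/2})$ second-order evaluations. Here $\mu$ is of the order of their feasibility tolerance. Fatkhullin, He and Hu [2024] obtain bounds polynomial in $1/\epsilon$ under hidden convexity. Those bounds do not depend on $n$, so ours improve on them only when $1/\mu$ or $1/\epsilon$ exceeds a fixed power of $n$.

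Lee and Valiant [2016] extended cutting plane methods to star-convex functions, whose level sets cannot bend as ours do. Kelner et al. [2021] give a recursive method, and a lower bound in product form, for convex functions with several scales on hidden orthogonal subspaces.

Several of our ingredients are classical. Inequality (1.2) is a form of the primal lower nice property of Poliquin [1991], and corresponds to level sets of positive reach in the sense of Federer [1959]. Solodov and Svaiter [1999] use an inexact proximal step to define a separating hyperplane. Carmon et al. [2020] use minimization over a ball as an oracle in convex optimization. The notion of stationarity and the proximal outer loop are standard; see Drusvyatskiy and Paquette [2019]. What is new here is the recursion in which trust region steps supply valid cuts for a nonconvex problem of much larger radius, together with the lower bound.

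Section II describes what a trust region step reveals about $p$. Section III builds the algorithm and proves Theorems (1.4) and (1.6). Section IV proves Theorem(1.8), with one probability estimate deferred to Appendix A.

## II. Structure of the trust region problem.

We use three facts from Clarke [1983, Chapter 2].

- If $x$ minimizes a locally Lipschitz function over a closed convex set, then the negative of some subgradient at $x$ is normal to the set.
- A bound on the subgradients over a convex set is a Lipschitz constant there.
- For (1.1), $\partial p(x)=\nabla f(x)+\frac1\mu A(x)\,\partial h(c(x))$.

Until Lemma(2.7), let $p\in\mathcal F(n,L)$. Its minimum $p^*$ is attained in $B(0,1)$. Taking $w$ in (1.2) to be a minimizer gives

$$p(x)-p^*\le(3+9L)\|g\|\le12L\|g\|\qquad\text{for } x\in B(0,2),\ g\in\partial p(x). \tag{2.1}$$

Our trust region problem has $p$ itself as its objective:

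$$\text{minimize } p(x)\quad\text{subject to } \|x-z\|\le\Delta. \tag{2.2}$$

We always assume that $B(z,2\Delta)\subset B(0,2)$ and $L\Delta\le\frac14$. The first lemma says that the step is normal to a level set.

**Lemma(2.3):** Let $x^*$ solve (2.2) with $p(x^*)>p^*$, and put $\nu=(z-x^*)/\Delta$. Then $\|\nu\|=1$, and there is a $\lambda\ge(p(x^*)-p^*)/(12L)$ such that

$$p(w)\ge p(x^*)+\lambda\left[\nu^T(w-x^*)-L\|w-x^*\|^2\right]\qquad\text{for all } w\in B(0,2). \tag{2.4}$$

**Proof:** There is a $g\in\partial p(x^*)$ with $-g$ normal to the ball at $x^*$. By (2.1), $\lambda=\|g\|$ has the stated lower bound and is positive. Hence $x^*$ is on the boundary and $g=\lambda\nu$. Now apply (1.2). ∎

An approximate solution, even a slightly infeasible one, determines this normal approximately.

**Lemma(2.5):** In the setting of Lemma(2.3), let $0\le\delta\le\Delta/3$. If $\|x-z\|\le\Delta+3\delta$ and $p(x)\le p(x^*)+\lambda\delta$, then $\|x-x^*\|\le5\sqrt{\Delta\delta}$.

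**Proof:** By (2.4), $\nu^T(x-x^*)\le\delta+L\|x-x^*\|^2$. Since $x-z=(x-x^*)-\Delta\nu$,

$$\begin{aligned}\|x-x^*\|^2&=\|x-z\|^2-\Delta^2+2\Delta\nu^T(x-x^*)\\&\le 8\Delta\delta+9\delta^2+2L\Delta\|x-x^*\|^2\\&\le11\Delta\delta+\tfrac12\|x-x^*\|^2 .\end{aligned}$$

Thus $\|x-x^*\|^2\le22\Delta\delta$. ∎

When the radius is small compared with the slope, (2.2) reduces to a convex problem.

**Lemma(2.6):** Suppose that every subgradient of $p$ on $B(z,\Delta)$ has norm at least $4L\Delta$. Then $\phi(x)=p(x)+L\|x-z\|^2$ is convex and 2-Lipschitz on this ball. If $x$ is in the ball and $\phi(x)$ is within $\eta/2$ of the minimum of $\phi$ there, then $p(x)$ is within $\eta$ of the optimal value of (2.2).

**Proof:** By (1.2) and $\|g\|\le1$, the vector $g+2L(x-z)$ defines an affine minorant of $\phi$ that is exact at $x$. It has norm at most 2. This proves the first claim.

Let $x^\circ$ minimize $\phi$ on the ball. Then $g+(2L+\alpha)(x^\circ-z)=0$ for some $g\in\partial p(x^\circ)$ and $\alpha\ge0$, where $\alpha=0$ unless $x^\circ$ is on the boundary. The bound $\|g\|\ge4L\Delta$ forces $\alpha\ge2L$. Hence $\|x^\circ-z\|=\Delta$, and

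$$\frac\eta2\ \ge\ \phi(x)-\phi(x^\circ)\ \ge\ -\alpha(x^\circ-z)^T(x-x^\circ)\ \ge\ L\left(\Delta^2-\|x-z\|^2\right).$$

It follows that $p(x)=\phi(x)-L\|x-z\|^2\le\phi(x^\circ)-L\Delta^2+\eta$. Finally, a solution $x^*$ of (2.2) satisfies $\phi(x^\circ)\le\phi(x^*)\le p(x^*)+L\Delta^2$. ∎

The last lemma places the proximal subproblems of a penalty function in our class, whatever the value of $\mu$.

**Lemma(2.7):** Assume the hypotheses of Theorem(1.6), and let $p(z)\le p(x_0)$. Put

$$\Lambda=16\beta^5,\qquad R=\frac1{4\beta^2},\qquad P(x)=p(x)+\Lambda\|x-z\|^2 .$$

Then $u\mapsto\frac{\mu}{5\beta}P(z+Ru)$ belongs to $\mathcal F(n,1)$. Moreover, any minimizer $x^\circ$ of $P$ satisfies

$$p(z)-P(x^\circ)\ge\tfrac14\Lambda\|z-x^\circ\|^2. \tag{2.8}$$

**Proof:** If $P(x)\le P(z)$ then $\Lambda\|x-z\|^2\le\beta=\Lambda R^2$. This gives part (i) of Definition(1.3).

The hypotheses hold throughout $B(z,2R)$. A subgradient of $P$ at a point $x$ of this ball has the form

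$$G=\nabla f(x)+\tfrac1\mu A(x)y+2\Lambda(x-z),\qquad y\in\partial h(c(x)).$$

Since $4\Lambda R=16\beta^3$, condition (1.7) gives

$$\|G\|\le18\beta^3/\mu\qquad\text{and}\qquad\|y\|/\mu\le\beta\left(\|G\|+\beta+16\beta^3\right).$$

For $w\in B(z,2R)$, the convexity of $h$ and Taylor's theorem yield

$$\begin{aligned}P(w)-P(x)-G^T(w-x)&\ge\Big(\Lambda-\frac\beta2-\frac{\beta\|y\|}{2\mu}\Big)\|w-x\|^2\\&\ge\Big(\frac\Lambda4-\frac{\beta^2}2\|G\|\Big)\|w-x\|^2 .\end{aligned}$$

After the rescaling, subgradients have norm at most $18/20$, and (1.2) holds with constant $\beta^2R/2=\frac18$. This gives part (ii). Taking $x=x^\circ$, $G=0$ and $w=z$ gives (2.8). ∎

## III. The algorithm.

In a ball of radius $\Delta$, the cut supplied by a subgradient may be misplaced by about $L\Delta^2$. It can therefore remove all of a level set that is thinner than this. By Lemma(2.3), a trust region step of radius $\Delta'$ supplies a cut with a margin of $\Delta'$. If $\Delta'$ is somewhat larger than $L\Delta^2$, the margin absorbs the error. A problem of radius $\Delta$ thus reduces to problems of radius about $\Delta^2$, and after a doubly logarithmic number of reductions Lemma(2.6) applies.

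We need two published results.

(G) A closed half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume (Grünbaum [1960]).

(V) Let $\phi$ be convex and 2-Lipschitz on a ball of radius $\Delta$ in $R^n$, and let $0<\eta\le\Delta/2$. There is a deterministic method that finds a point of the ball at which $\phi$ is within $\eta/2$ of its minimum. It uses only values of $\phi$ on the ball, and their number is polynomial in $n$ and $\log(\Delta/\eta)$ (Nemirovski and Yudin [1983]; see also Protasov [1996]).

With $N$ as in Theorem(1.4), set

$$J=\lceil\log_2N\rceil,\qquad K=2^{12},\qquad\sigma=\frac1{2Kn},\qquad\Delta_j=\frac{K^{j-J}\sigma^{2^j}}L\quad(0\le j\le J+1). \tag{3.1}$$

Also set

$$\kappa_j=K\sigma^{2^j},\qquad m_j=\lceil3n\ln(5/\kappa_j)\rceil,\qquad\lambda_0=\frac\epsilon{24L},\qquad\eta=\lambda_0\Delta_{J+1}.$$

Note that $L\Delta_J=\sigma^{2^J}\le n^{-N}/(2K)\le\epsilon/(2KL)$. For $0\le j\le J$ we therefore have

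$$\begin{gathered}\Delta_{j+1}=\kappa_j\Delta_j,\qquad\kappa_j\le\tfrac14,\qquad\kappa_{j+1}=\kappa_j^2/K,\qquad L\Delta_j\le\kappa_j/K,\\ 4L\Delta_J\le\lambda_0,\qquad\Delta_J\le\epsilon/2,\qquad\eta\le\epsilon/2 .\end{gathered} \tag{3.2}$$

**Algorithm(3.3):** STEP$(j,\bar z)$ approximately solves (2.2) with center $\bar z$ and radius $\Delta_j$.

1) If $j=J$, evaluate $p(\bar z)$ and apply (V) to $p(x)+L\|x-\bar z\|^2$ on $B(\bar z,\Delta_J)$. Evaluate $p$ at the resulting point and return that point.

2) Otherwise let $\Gamma=B(\bar z,\Delta_j+\Delta_{j+1})$, and repeat $m_j$ times:

   - Let $z$ be the centroid of $\Gamma$.
   - Let $x=\text{STEP}(j+1,z)$.
   - Replace $\Gamma$ by $\{u\in\Gamma:(x-z)^T(u-z)\ge0\}$.

3) Among the $m_j$ points $x$, return one with the least value of $p$.

**Algorithm(3.4):** Let $x_0=0$ and $\bar k=\lceil52L\Delta_0^{-1}\ln(1/\epsilon)\rceil$.

1) For $k=0,\dots,\bar k-1$, let $x_{k+1}$ be whichever of $x_k$ and STEP$(0,x_k)$ has the smaller value of $p$.

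2) Return the best point at which $p$ was evaluated during the run.

Each $x_k$ lies in $B(0,1)$, and every center used in the recursion is within $2\Delta_0$ of some $x_k$. So all the trust region problems that occur satisfy the assumptions made after (2.2).

**Lemma(3.5):** Suppose that $p>p^*+\epsilon$ at every point evaluated during the run. Then each call STEP$(j,\bar z)$ returns a point $\bar x$ with

$$\|\bar x-\bar z\|\le\Delta_j+3\Delta_{j+1}\qquad\text{and}\qquad p(\bar x)\le\min_{B(\bar z,\Delta_j)}p+\eta .$$

**Proof:** We use downward induction on $j$.

Let $j=J$. Since $p(\bar z)>p^*+\epsilon$ and $\Delta_J\le\epsilon/2$, we have $p>p^*+\epsilon/2$ on the ball. By (2.1), all subgradients there have norm at least $\lambda_0\ge4L\Delta_J$. Lemma(2.6) gives the result.

Now let $j<J$. By the induction hypothesis, each $x$ in step 2) satisfies

$$\|x-\bar z\|\le(\Delta_j+\Delta_{j+1})+(\Delta_{j+1}+3\Delta_{j+2})\le\Delta_j+3\Delta_{j+1}.$$

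Let $w$ minimize $p$ on $B(\bar z,\Delta_j)$. Suppose, for a contradiction, that $p(x)>p(w)+\eta$ in all $m_j$ passes. We show that no pass removes a point of $B(w,\Delta_{j+1}/4)$, a ball which is initially contained in $\Gamma$.

Consider one pass, and let $x^*$ minimize $p$ on $B(z,\Delta_{j+1})$. By induction, $p(x^*)\ge p(x)-\eta$. Hence $p(x^*)>p(w)$ and $p(x^*)>p^*+\epsilon/2$. Lemma(2.3) applies with $\nu=(z-x^*)/\Delta_{j+1}$ and some $\lambda\ge\lambda_0$. Since $\|w-x^*\|\le3\Delta_j$, (2.4) and (3.2) give

$$\nu^T(w-z)=\nu^T(w-x^*)-\Delta_{j+1}\le9L\Delta_j^2-\Delta_{j+1}\le-\tfrac34\Delta_{j+1}. \tag{3.6}$$

We also have $\eta\le\lambda\Delta_{j+2}$, so Lemma(2.5) applies with $\delta=\Delta_{j+2}$. The computed normal $a=(z-x)/\Delta_{j+1}$ therefore satisfies

$$\|a-\nu\|\le5\sqrt{\kappa_{j+1}}=\tfrac5{64}\kappa_j. \tag{3.7}$$

Let $u\in B(w,\Delta_{j+1}/4)$. Then $\|u-z\|\le3\Delta_j$, and (3.6) and (3.7) imply

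$$a^T(u-z)\le-\tfrac34\Delta_{j+1}+\tfrac14\Delta_{j+1}+\tfrac{15}{64}\Delta_{j+1}<0 .$$

Thus $a\ne0$, and the cut retains $u$.

By (G), each pass multiplies the volume of $\Gamma$ by at most $1-1/e<e^{-1/3}$. After $m_j$ passes, the remaining fraction of the initial volume is less than $(\kappa_j/5)^n$. But the retained ball accounts for the fraction

$$\left(\frac{\kappa_j}{4(1+\kappa_j)}\right)^n\ge\left(\frac{\kappa_j}5\right)^n .$$

This is the required contradiction. ∎

**Proof of Theorem(1.4):** Suppose that the returned point has $p>p^*+\epsilon$. Then Lemma(3.5) applies. Let $x^*$ minimize $p$ on $B(x_k,\Delta_0)$. As above, Lemma(2.3) holds with some $\lambda\ge\lambda_0$. Taking $w=x_k$ in (2.4), and using $\eta\le\lambda\Delta_0/4$, we find

$$p(x_k)\ge p(x^*)+\tfrac34\lambda\Delta_0,\qquad p(x_{k+1})\le p(x^*)+\tfrac14\lambda\Delta_0\le p^*+13L\lambda .$$

Consequently

$$p(x_k)-p^*\ge\Big(1+\frac{\Delta_0}{26L}\Big)\big(p(x_{k+1})-p^*\big).$$

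Since $p(0)-p^*\le1$, this gives $p(x_{\bar k})-p^*\le\epsilon$, a contradiction.

It remains to count evaluations. We have $1/\sigma\le n^{14}$, so $m_j\le43\cdot2^jn\ln n$. Also $2^{J-1}<N$. The number of calls at level $J$ is thus

$$\bar k\prod_{j<J}m_j\ \le\ \bar k\,(43n\ln n)^J\,2^{J(J-1)/2}\ \le\ \bar k\,\big(43n\sqrt N\ln n\big)^J .$$

Here $\bar k\le CL^2K^JnN\ln n$. Finally,

$$\ln(\Delta_J/\eta)=\ln\frac1{\lambda_0\kappa_J}\le CN\ln n,$$

so each call at level $J$ uses at most $(nN)^C$ values. Together these bounds give (1.5). ∎

**Proof of Theorem(1.6):** Put $\theta=\tau^2/(32\Lambda)$. Given $x_k$, form $P$ as in Lemma(2.7) with $z=x_k$. Apply Theorem(1.4) to the rescaled function with

$$\epsilon=\frac{\mu\theta}{5\beta}=\frac{\mu\tau^2}{2560\beta^6}.$$

This produces $x_{k+1}$ with $P(x_{k+1})\le P(x^\circ)+\theta$.

If $P(x_{k+1})<p(x_k)-\theta$, continue from $x_{k+1}$. In this case $p$ has fallen by more than $\theta$, so there are at most $\beta/\theta+1\le513\beta^6\tau^{-2}$ iterations.

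Otherwise stop and return $x_k$. Then $p(x_k)-P(x^\circ)\le2\theta$, and (2.8) gives $\|x_k-x^\circ\|\le\tau/(2\Lambda)$. Since $2\Lambda(x_k-x^\circ)\in\partial p(x^\circ)$, the point $x_k$ is $\tau$-stationary. ∎

## IV. The lower bound.

As in the convex lower bounds of Nemirovski and Yudin [1983], we use the fact that a maximum reveals only its active terms. The constraints are divided into $S$ blocks of increasing weight. A constraint can be observed at a useful point only if all heavier constraints are nearly satisfied there. The heavier constraints fluctuate randomly on shorter length scales, so they must be solved anew for each such observation. The costs of the blocks therefore multiply.

In this section $x_i$ denotes the $i$th coordinate of $x$. Put

$$d=\lfloor(n-1)/S\rfloor,\qquad T=d^S-1,\qquad Z=n^{C_0S},$$

where $C_0$ is a sufficiently large absolute constant. Then $Z$ exceeds $n$, $T$, and each absolute constant needed below. Let $I_0=\{n\}$, and partition $\{1,\dots,n-1\}$ into blocks $I_1,\dots,I_S$ of at least $d$ elements each. Starting from $r_1=Z^{-2}$ and $\omega_0=1$, define

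$$\delta_\ell=r_\ell^2Z^{-7},\qquad\rho_\ell=\delta_\ell Z^{-6},\qquad r_{\ell+1}=\rho_\ell Z^{-2},\qquad\omega_\ell=\omega_{\ell-1}/\rho_\ell. \tag{4.1}$$

The quantity $r_\ell Z^{-15}$ is squared at each step. Hence $\rho_\ell\ge r_{\ell+1}\ge Z^{-17\cdot2^\ell}$, and

$$\omega_S\le Z^{34\cdot2^S}=n^{34C_0S2^S}. \tag{4.2}$$

For each $\ell\ge1$, take the grid of open cubes of side $s_\ell=r_\ell/\sqrt n$. Form $n+1$ copies of it, shifted by $\frac{k s_\ell}{n+1}(1,\dots,1)$ for $k=0,\dots,n$. This is a standard device; see Chan [1998]. The *core* of a cube is the set of its points at distance at least $s_\ell/(2n+2)$ from its boundary.

Every point lies in at most $n+1$ cubes of scale $\ell$, and in the core of at least one. Indeed, each of its $n$ coordinates is closer than $s_\ell/(2n+2)$ to a wall of at most one grid.

For each cube $Q$, let $\psi_Q$ be a smooth function with values in $[0,1]$, equal to 1 on the core and compactly supported in $Q$. We take it to be a product of functions of one variable whose first and second derivatives are at most $Cn/s_\ell$ and $C(n/s_\ell)^2$. Then $\psi_Q$ and its first two derivatives have norm at most $Cn^4/r_\ell^2$. Let $\mathcal Q_\ell$ be the set of cubes of scale $\ell$ that do not contain the origin.

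Fix a smooth $\chi\colon R\to[0,1]$ that equals 1 on $[\frac3{16},\frac5{16}]$ and is compactly supported in $(\frac18,\frac38)$. Fix $0<b\le\frac1{32}$ such that $b|\chi'|$ and $b|\chi''|$ are at most $\frac18$. Choose independently $\xi$ uniform on $[-b,b]$, and $\xi_{i,Q}$ uniform on $[-1,1]$ for $i\in I_\ell$, $Q\in\mathcal Q_\ell$, $1\le\ell\le S$. Define

$$\begin{aligned}c_n(x)&=x_n-\tfrac14-\xi\chi(x_n),\\ c_i(x)&=x_i-\delta_\ell\sum_{Q\in\mathcal Q_\ell}\xi_{i,Q}\,\psi_Q(x)\qquad(i\in I_\ell,\ \ell\ge1),\\ p(x)&=\max_{0\le\ell\le S}\ \max_{i\in I_\ell}\ \omega_\ell|c_i(x)| .\end{aligned} \tag{4.3}$$

**Lemma(4.4):** Let $\mu\omega_S\le1$. For all values of the random variables, the following hold.

(i) The map $c$ is a diffeomorphism, and $\min p=0$.

(ii) The function $p$ satisfies the hypotheses of Theorem(1.6) with $f=0$, $x_0=0$ and $\beta=2$. Also $\mu p/2\in\mathcal F(n,1)$.

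(iii) Every $(b/5)$-stationary point satisfies $|c_n(x)|\le b/4$.

**Proof:** Write $c(x)=x-\frac14e_n-\gamma(x)$, where $e_n$ is the last coordinate vector. The first $n-1$ components of $\gamma$, taken together, are bounded with their first two derivatives by

$$C\sqrt n\,(n+1)\,n^4Z^{-7}\le\tfrac18 .$$

The last component obeys the same bound. So $\gamma$, $\nabla\gamma$ and $\nabla^2\gamma$ have norm at most $\frac14$. The singular values of $A$ lie in $[\frac34,\frac54]$, and (i) follows from the contraction principle.

For (ii), let $h$ be $\mu$ times the weighted maximum norm in (4.3). Its subgradients have norm at most 1. Since $\gamma(0)=0$, we have $p(0)=\frac14$, and the hypotheses of Theorem(1.6) follow. The subgradients of $\mu p/2$ have norm less than 1, and (1.2) holds with constant $\frac12\cdot\frac14\cdot\frac43<1$. The inverse squares of the $n$ weights sum to at most $1+n\rho_1^2\le2$. Hence $p(x)\le\frac14$ implies $\|c(x)\|\le\frac12$, and so $\|x\|\le1$.

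For (iii), let $c(x)\ne0$. A subgradient of $p$ is $A(x)y$, where $\sum_\ell\sum_{i\in I_\ell}|y_i|/\omega_\ell=1$. The Cauchy–Schwarz inequality gives $\|y\|\ge1/\sqrt2$, so $\|A(x)y\|>\frac12$. A $(b/5)$-stationary point is therefore within $b/5$ of the zero of $c$. Since $c$ is $\frac54$-Lipschitz, (iii) follows. ∎

Call an index *active* at $x$ if it attains the maximum in (4.3). We let the oracle return the active indices and the germs of the corresponding $c_i$. By continuity these determine the germ of $p$, so this can only help the algorithm. Fix a deterministic algorithm that makes at most $T$ queries.

For $i\in I_\ell$ with $\ell\ge1$, call $x$ *generic for $i$* if $|c_i(x)|$ differs by more than $2\rho_\ell$ from zero and from each $|c_j(x)|$ with $j\in I_\ell\setminus\{i\}$.

**Lemma(4.5):** With probability at least $\frac34$, the following holds for all $\ell\ge1$, $i\in I_\ell$ and $Q\in\mathcal Q_\ell$. If a query lies in the core of $Q$ and is not generic for $i$, then $i$ was active at some earlier query in $Q$.

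**Proof:** This is proved in Appendix A.

**Lemma(4.6):** Assume the event in Lemma(4.5), and let $1\le\ell\le S+1$. If a query $x$ satisfies $p(x)\le\omega_{\ell-1}$ and $\|x\|\ge3Tr_\ell$, then at least $d^{S-\ell+1}$ queries lie in $B(x,2Tr_\ell)$.

**Proof:** For $\ell=S+1$ the query $x$ itself suffices. Let $\ell\le S$, assume the claim for $\ell+1$, and fix $i\in I_\ell$.

We have $|c_i(x)|\le\omega_{\ell-1}/\omega_\ell=\rho_\ell$, so $x$ is not generic for $i$. Choose a cube of scale $\ell$ whose core contains $x$. By Lemma(4.5), an earlier query in this cube has $i$ active. If that query is not generic for $i$, repeat the argument from it.

Each step goes back in time and moves a distance of at most $r_\ell$. All points reached thus have norm at least $2Tr_\ell>r_\ell$, so the cubes used do belong to $\mathcal Q_\ell$. The process ends at a query $x^{(i)}\in B(x,Tr_\ell)$ that is generic for $i$ and has $i$ active. At this query

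$$p(x^{(i)})=\omega_\ell|c_i(x^{(i)})|\le\omega_\ell\left(\rho_\ell+\tfrac54Tr_\ell\right)\le\omega_\ell,\qquad\|x^{(i)}\|\ge2Tr_\ell\ge3Tr_{\ell+1}.$$

By induction, $B(x^{(i)},2Tr_{\ell+1})$ contains at least $d^{S-\ell}$ queries. This ball lies in $B(x,2Tr_\ell)$.

Let $i\ne j$ be in $I_\ell$. The function $|c_i|-|c_j|$ is $\frac52$-Lipschitz. It exceeds $2\rho_\ell$ at $x^{(i)}$ and is less than $-2\rho_\ell$ at $x^{(j)}$. Hence

$$\|x^{(i)}-x^{(j)}\|>\rho_\ell>4Tr_{\ell+1}.$$

The balls $B(x^{(i)},2Tr_{\ell+1})$, $i\in I_\ell$, are therefore disjoint, and there are at least $d$ of them. ∎

**Proof of Theorem(1.8):** Let $\hat x$ be the output. We first show that

$$\Pr\big(|c_n(\hat x)|\le b/4\big)\le\tfrac12. \tag{4.7}$$

Let $E$ be the event that the index $n$ is active at some query with $\frac18<x_n<\frac38$. Such a query has $p(x)\le1=\omega_0$ and $\|x\|>\frac18\ge3Tr_1$. On the event of Lemma(4.5), Lemma(4.6) would then give $d^S>T$ queries. Hence $\Pr(E)\le\frac14$.

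Consider a modified oracle that omits the index $n$ from the maximum whenever $\frac18<x_n<\frac38$. (On a sequence of answers that could not arise from the true oracle, let the algorithm stop and return the origin.) The output $\tilde x$ of the modified run does not depend on $\xi$, and outside $E$ it equals $\hat x$. There are two cases.

- If $\tilde x_n\notin[\frac3{16},\frac5{16}]$, then $|c_n(\tilde x)|\ge\frac1{16}-b>b/4$.
- Otherwise $c_n(\tilde x)=\tilde x_n-\frac14-\xi$. This lies in $[-b/4,b/4]$ with conditional probability at most $\frac14$.

This proves (4.7). By averaging, (4.7) also holds for a randomized algorithm. Consequently it holds, with respect to the algorithm's own randomness, for some fixed function of the form (4.3).

For part (ii), take $\tau_0=b/5$. If $C$ is large enough, (4.2) gives $\mu\omega_S\le1$, and the claim follows from Lemma(4.4) and (4.7).

For part (i), put $\mu=8\epsilon/b$. Again $\mu\omega_S\le1$ if $C$ is large enough. The function $\mu p/2$ belongs to $\mathcal F(n,1)$ and has minimum zero. If its value at $\hat x$ is at most $\epsilon$, then $|c_n(\hat x)|\le p(\hat x)\le b/4$. Now apply (4.7). ∎

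## Concluding Remarks

Forming a penalty function can hide information even when nothing is rounded. For the functions (4.3), Newton's method applied to $c$ brings $p$ below any fixed tolerance with $O(\log\log(1/\mu))$ evaluations of $c$ and $A$. A method that sees only $p$ has no bound polynomial in $n$ and $\log(1/\mu)$. Under (1.7), however, the cost is never more than quasi-polynomial, for any convex $h$ and with no gradual reduction of $\mu$.

Our results count evaluations, and we make no claim of practical speed. Exact centroids can be avoided by using the ellipsoid method in step 2) of Algorithm(3.3). This multiplies each $m_j$ by $O(n)$ and requires $O(n^2)$ arithmetic operations per cut.

Three questions remain open. The factor $\sqrt N$ in (1.5) is absent from the lower bound, so the leading constant in the exponent is determined only when $N=n^{o(1)}$. The bounds do not match when $N$ is superpolynomial in $n$. Finally, Theorem(1.8) uses a nonsmooth exact penalty function, and we have not proved a corresponding lower bound for the $L_2$ penalty function.

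## Appendix A

Here we prove the probability estimate used in Section IV.

**Lemma(4.5):** With probability at least $\frac34$, the following holds for all $\ell\ge1$, $i\in I_\ell$ and $Q\in\mathcal Q_\ell$. If a query lies in the core of $Q$ and is not generic for $i$, then $i$ was active at some earlier query in $Q$.

**Proof:** An inactive constraint still leaks information, because its term is known to be below the maximum. We handle this in three steps.

I. Compare the true run with a run that does not depend on $\xi_{i,Q}$.

II. Bound the probability of failure for one pair $(i,Q)$.

III. Sum over the cubes that are actually visited.

*Step I.* Fix $\ell$, $i\in I_\ell$ and $Q\in\mathcal Q_\ell$. Let $F_{i,Q}$ be the event that the assertion fails for this pair. Modify the oracle so that, at queries in $Q$, it omits the index $i$ from the maximum. Elsewhere it is unchanged. Impossible sequences of answers are treated as in Section IV.

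The variable $\xi_{i,Q}$ affects only $c_i$, and only on a compact subset of $Q$. The modified run therefore does not depend on it.

The two oracles give the same answer except at points of $Q$ where $i$ is active. So the two runs make the same queries up to and including the first such point. This has two consequences.

- A query that witnesses $F_{i,Q}$ is also a query of the modified run.
- The event $V_Q$ that some query lies in $Q$ is the same for both runs. In particular, it does not depend on $\xi_{i,Q}$.

*Step II.* Condition on all the random variables except $\xi_{i,Q}$. This fixes the modified run and every $c_j$ with $j\ne i$. If a query $x$ of the modified run lies in the core of $Q$, then $\psi_Q(x)=1$. Thus $c_i(x)$ is uniform on an interval of length $2\delta_\ell$.

The values of $c_i(x)$ for which $x$ is not generic for $i$ are covered by at most $2n$ intervals of length $4\rho_\ell$. Their probability is at most $4n\rho_\ell/\delta_\ell=4nZ^{-6}$. There are at most $T$ such queries, and there are none unless $V_Q$ occurs. Hence

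$$\Pr(F_{i,Q})\le4nTZ^{-6}\Pr(V_Q). \tag{A.1}$$

*Step III.* The true run visits at most $(n+1)T$ cubes of each scale, so

$$\sum_{Q\in\mathcal Q_\ell}\Pr(V_Q)\le(n+1)T .$$

Summing (A.1) over $Q$ and over the $n-1$ indices $i$ gives

$$\Pr\Big(\bigcup_{i,Q}F_{i,Q}\Big)\le4n(n^2-1)T^2Z^{-6}\le\frac4Z\le\frac14. \tag{A.2}$$

The lemma follows. ∎

## REFERENCES

Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. [2020], *Acceleration with a ball optimization oracle*, Advances in Neural Information Processing Systems, v. 33.

T. M. Chan. [1998], *Approximate nearest neighbor queries revisited*, Discrete Comput. Geom., v. 20, pp. 359-373.

F. H. Clarke. [1983], *Optimization and nonsmooth analysis*, Wiley, New York.

T. F. Coleman and C. Hempel. [1987], *Computing a trust region step for a penalty function*, Technical Report 87-847, Department of Computer Science, Cornell University.

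D. Drusvyatskiy and C. Paquette. [2019], *Efficiency of minimizing compositions of convex functions and smooth maps*, Math. Program., v. 178, pp. 503-558.

I. Fatkhullin, N. He and Y. Hu. [2024], *Stochastic optimization under hidden convexity*, arXiv:2401.00108.

H. Federer. [1959], *Curvature measures*, Trans. Amer. Math. Soc., v. 93, pp. 418-491.

N. I. M. Gould. [1986], *On the accurate determination of search directions for simple differentiable penalty functions*, IMA J. Numer. Anal., v. 6, pp. 357-372.

F. Goyens and G. N. Grapiglia. [2026], *Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints*, arXiv:2601.02134.

B. Grünbaum. [1960], *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., v. 10, pp. 1257-1261.

J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan. [2021], *Big-step-little-step: efficient gradient methods for objectives with multiple scales*, arXiv:2111.03137.

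J. C. H. Lee and P. Valiant. [2016], *Optimizing star-convex functions*, Proc. 57th IEEE Symposium on Foundations of Computer Science, pp. 603-614.

J. J. Moré and D. C. Sorensen. [1983], *Computing a trust region step*, SIAM J. Sci. Stat. Comput., v. 4, pp. 553-572.

A. S. Nemirovski and D. B. Yudin. [1983], *Problem complexity and method efficiency in optimization*, Wiley, New York.

R. A. Poliquin. [1991], *Integration of subdifferentials of nonconvex functions*, Nonlinear Anal., v. 17, pp. 385-398.

V. Yu. Protasov. [1996], *Algorithms for approximate calculation of the minimum of a convex function from its values*, Math. Notes, v. 59, pp. 69-74.

M. V. Solodov and B. F. Svaiter. [1999], *A hybrid projection-proximal point algorithm*, J. Convex Anal., v. 6, pp. 59-70.
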